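\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}

\title{Convergence of Hessian-Aided Error Compensation\\ from a Single Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressing gradients saves bandwidth in distributed optimization, and error compensation recovers much of the accuracy that compression costs. Khirirat, Magn\'usson and Johansson proposed a compensation scheme that uses Hessians, and proved a convergence theorem for it in the distributed stochastic setting. Their proof analyzes the algorithm twice, once for non-convex and once for strongly convex objectives. In this paper, we show that the second analysis is unnecessary. The non-convex argument works for any smooth non-negative test function, and the test function need not be related to the objective. The optimality gap as test function gives the non-convex bound, and its quadratic minorant gives the strongly convex bound. The resulting proof is short and self-contained. It yields the full theorem with smaller constants, and it also covers diagonal Hessian approximations.
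\end{abstract}

\section{Introduction}

When many machines cooperate on one optimization problem, sending gradients can take longer than computing them. Quantization and sparsification shorten the messages, but they introduce errors that limit the accuracy of the solution. With error compensation, each machine stores what the compressor discarded and adds it to its next message \cite{seide}.

Khirirat, Magn\'usson and Johansson \cite{kmj} multiply the stored error by $I-\gamma H$, where $\gamma$ is the step-size and $H$ is a local Hessian estimate. They showed that compression errors then do not accumulate on quadratic problems. Their most general result, \cite[Theorem~6]{kmj}, allows several workers, stochastic gradients and stochastic Hessians. It states that a compressor of precision $\epsilon$ contributes only $\mathcal{O}(\gamma^2\epsilon^2)$ to the residual error, on both non-convex and strongly convex problems. We refer to it as the main theorem.

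The usual tool for such results is a virtual sequence of iterates. It comes from perturbed iterate analysis \cite{mania} and was applied to error compensation in \cite{stich18,karimireddy}. Stich and Karimireddy \cite{sk} gave a concise version of the method, with one descent lemma for quasi-convex problems and another for non-convex problems. For compressors with bounded error, Sahu \emph{et al.} \cite{sahu} proved separate convex and non-convex guarantees, and Danilova and Gorbunov \cite{dg} extended the convex ones to a large class of gradient estimators. More recently, Berg Thomsen \emph{et al.} \cite{btd} obtained tight rates for contractive compressors. These analyses concern compensation without the Hessian term, which biases the virtual sequence. The only proof of the main theorem that we know of is the original one, and it also treats the two problem classes by separate recursions.

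Our aim is a simpler proof of the main theorem. We analyze the algorithm once, in Lemma~\ref{lem:key}, with no convexity assumption. The non-convex bound is a special case of this lemma. The strongly convex bound follows from the lemma and an elementary inequality for $f$ at a single point. We also give short proofs of the two deterministic results on error compensation in \cite{kmj}. Remark~\ref{rem:compare} describes which steps of the earlier proofs are removed and which ideas are borrowed.

\textbf{Notation and definitions.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $[0,k]$ for $\{0,1,\ldots,k\}$. A differentiable function $f:\R^d\to\R$ is called $L$-smooth when $\nabla f$ is $L$-Lipschitz. It is called $\mu$-strongly convex, where $\mu>0$, when
\begin{equation}\label{eq:sc}
f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\frac{\mu}{2}\|z-x\|^2\qquad\text{for all }x,z\in\R^d.
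\end{equation}
If both properties hold, we set $\kappa=L/\mu$.

\section{Setting and Preliminary Results}

This section recalls the problem and the algorithm of \cite{kmj}, and introduces the virtual sequence.

\subsection{Distributed Optimization}

A master node and $n$ workers seek to minimize
\begin{equation}\label{eq:problem}
f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Throughout, each $f_i$ is $L$-smooth and $f$ has a minimizer $x^\star$. Wherever Hessians appear, the $f_i$ are twice differentiable, so $\|\nabla^2f_i(x)\|\le L$.

In round $k$, worker $i$ draws a stochastic gradient $g_i^k$ and a stochastic Hessian $H_i^k$ at the current iterate $x^k$. Let $\E_k$ denote expectation conditional on all earlier rounds. The assumptions on these samples are
\begin{align}
\E_k\, g_i^k&=\nabla f_i(x^k), & \E_k\|g_i^k-\nabla f_i(x^k)\|^2&\le\sigma^2,\label{eq:grad}\\
\E_k H_i^k&=\nabla^2 f_i(x^k), & \E_k\|H_i^k-\nabla^2 f_i(x^k)\|^2&\le\sigma_H^2.\label{eq:hess}
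\end{align}
Samples within a round may be dependent. We use \eqref{eq:hess} only through the moment bound
\begin{equation}\label{eq:B}
\E\|H_i^k\|^2\le B^2\qquad\text{for all }i,k.
\end{equation}
Since $\|H_i^k\|^2\le2\|H_i^k-\nabla^2f_i(x^k)\|^2+2L^2$, assumption \eqref{eq:hess} gives \eqref{eq:B} with $B^2=2(\sigma_H^2+L^2)$.

\subsection{Gradient Compression and Error Compensation}

\begin{definition}[\cite{kmj}]
A map $Q:\R^d\to\R^d$ is called an $\epsilon$-compressor when $\|Q(v)-v\|\le\epsilon$ for every $v\in\R^d$.
\end{definition}

Fix an $\epsilon$-compressor $Q$, a step-size $\gamma>0$ and a point $x^0\in\R^d$, and set $e_i^0=0$. Hessian-aided error compensation is the iteration
\begin{equation}\label{eq:alg}
v_i^k=g_i^k+(I-\gamma H_i^k)e_i^k,\qquad
x^{k+1}=x^k-\frac{\gamma}{n}\sum_{i=1}^nQ(v_i^k),\qquad
e_i^{k+1}=v_i^k-Q(v_i^k).
\end{equation}
Define three averages and the virtual iterate $y^k$ by
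\[
g^k=\frac1n\sum_{i=1}^n g_i^k,\qquad
e^k=\frac1n\sum_{i=1}^n e_i^k,\qquad
u^k=\frac{\gamma}{n}\sum_{i=1}^n H_i^ke_i^k,\qquad
y^k=x^k-\gamma e^k.
\]
Because $Q(v_i^k)+e_i^{k+1}=v_i^k$ and $\|e_i^k\|\le\epsilon$, we have
\begin{equation}\label{eq:virtual}
y^{k+1}=y^k-\gamma(g^k-u^k),\qquad y^0=x^0,\qquad \|x^k-y^k\|\le\gamma\epsilon.
\end{equation}

\section{Convergence of Error Compensated Gradient Compression}

We begin in \S~\ref{sec:quad} with quadratic problems, where the role of $u^k$ is easiest to see. The main theorem is in \S~\ref{sec:partial}, and \S~\ref{sec:approx} discusses approximate Hessians.

\subsection{Illustrative Example: The Quadratic Case}\label{sec:quad}

\begin{theorem}[{\cite[Theorem~4]{kmj}}]\label{thm:quad}
Let $n=1$ and $f(x)=\frac12x^THx+b^Tx$, where $H$ is symmetric with smallest eigenvalue $\mu>0$ and largest eigenvalue $L$. Run \eqref{eq:alg} with $g_1^k=\nabla f(x^k)$ and $H_1^k=H$. Then
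\[
\|x^k-x^\star\|\le\rho^k\|x^0-x^\star\|+\gamma\epsilon,
\]
with $\rho=1-1/\kappa$ for $\gamma=1/L$, and $\rho=1-2/(\kappa+1)$ for $\gamma=2/(\mu+L)$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:quad}.
\end{proof}

On a quadratic, subtracting $u^k$ turns the gradient at $x^k$ into the gradient at $y^k$. The virtual sequence is therefore uncompressed gradient descent, and no sum of past errors needs to be formed. This is a way of reading \cite[Eq.~(22)]{kmj}. Following the uncompressed trajectory is also the principle behind differential quantization \cite{lin}.

\subsection{Partial Gradient Communication}\label{sec:partial}

We turn to $n$ workers and general objectives, first with exact derivatives.

\begin{theorem}[{\cite[Theorem~5]{kmj}}]\label{thm:det}
Let $f$ in \eqref{eq:problem} be $\mu$-strongly convex. Run \eqref{eq:alg} with $g_i^k=\nabla f_i(x^k)$, $H_i^k=\nabla^2f_i(x^k)$ and $\gamma=2/(\mu+L)$. Then
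\[
\|x^k-x^\star\|\le\rho^k\|x^0-x^\star\|+\gamma\epsilon C,
\]
with $\rho=1-2/(\kappa+1)$ and $C=1+\gamma L(\kappa+1)$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:det}.
\end{proof}

Unlike the original proof, ours does not need the virtual sequence for this bound. We now state the main theorem, with the hypotheses and constants of \cite{kmj}. Its proof is independent of Theorems~\ref{thm:quad} and~\ref{thm:det}.

\begin{theorem}[{\cite[Theorem~6]{kmj}}]\label{thm:main}
Run \eqref{eq:alg} on problem \eqref{eq:problem} under assumptions \eqref{eq:grad} and \eqref{eq:hess}, and let $k\ge0$.
\begin{itemize}
\item[a)] (non-convex problems) For $\gamma<1/(3L)$,
\[
\min_{l\in[0,k]}\E\|\nabla f(x^l)\|^2\le\frac{1}{1-3L\gamma}\left[\frac{2\,(f(x^0)-f(x^\star))}{\gamma(k+1)}+3L\gamma\sigma^2+\alpha_2\gamma^2\epsilon^2\right],
\]
with $\alpha_2=L^2+(2+6L\gamma)(\sigma_H^2+L^2)$.
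\item[b)] (strongly convex problems) Let $f$ be $\mu$-strongly convex and let $0<\beta<1$. For $\gamma<(1-\beta)/(3L)$, the average $\bar x^k=\frac{1}{k+1}\sum_{l=0}^kx^l$ satisfies
\[
\E f(\bar x^k)-f(x^\star)\le\frac{1}{2(1-\beta-3L\gamma)}\left[\frac{\|x^0-x^\star\|^2}{\gamma(k+1)}+3\gamma\sigma^2+\alpha_1\gamma^2\epsilon^2\right],
\]
with $\alpha_1=\mu+L/\beta+(4/\mu+6\gamma)(\sigma_H^2+L^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The idea is to follow an arbitrary smooth function $V\ge0$ along the virtual sequence. Bounding the Hessian term $2\langle\nabla V,u^k\rangle$ costs $\|\nabla V\|^2$, and this cost completes a square. Up to noise and terms of higher order in $\gamma$, each step lowers $V$ by at least $\gamma/2$ times
\begin{equation}\label{eq:idea}
2\langle\nabla V,\nabla f\rangle-\|\nabla V\|^2=\|\nabla f\|^2-\|\nabla f-\nabla V\|^2 .
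\end{equation}
For $V=f-f(x^\star)$, this quantity equals $\|\nabla f\|^2$. For $V=\frac{\mu}{2}\|\cdot-x^\star\|^2$, it is at least $2\mu(f-f(x^\star))$, which is just \eqref{eq:sc} with $z=x^\star$. These are the two performance measures in Theorem~\ref{thm:main}.

\begin{remark}[Comparison to existing proofs]\label{rem:compare}
After proving part a), \cite[Appendix~G]{kmj} starts a second recursion for $\|y^k-x^\star\|^2$. It estimates the gradient noise and the Hessian term again, which produces an expansion factor $1+\mu\gamma/2$. A separate lemma \cite[Lemma~6]{kmj} transfers strong convexity from $x^k$ to $y^k$ in order to cancel this factor, and a second telescoping sum follows. The same transfer appears in \cite{sk}. Our proof has no second recursion, no expansion factor and no transfer lemma. Strong convexity enters only after the virtual iterates and the random samples have been eliminated.

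The other ingredients are known. Recursion \eqref{eq:virtual} is from \cite{kmj}. For $V=f-f(x^\star)$, the proof of Lemma~\ref{lem:key} condenses the non-convex argument of \cite{kmj}, which is close to those of \cite{karimireddy,sk}. General smooth Lyapunov functions are classical in stochastic approximation \cite{pt}. They are used for biased schemes in \cite{kmmw}, and to treat several problem classes together in \cite{dfmw}. Those frameworks assume inequalities that tie $\nabla V$ to the mean update. What we add is the observation that the mismatch $\|\nabla f-\nabla V\|$ can be left in the bound, so that the non-convex computation already contains part b).
\end{remark}

\subsection{Constants \& Hessian Approximation}\label{sec:approx}

The proof gives the slightly stronger bounds \eqref{eq:a} and \eqref{eq:b}. They have smaller constants than Theorem~\ref{thm:main}, and they allow $\gamma<1/(2L)$ and $\gamma<(1-\beta)/(2L)$, respectively.

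They also require nothing of the matrices $H_i^k$ beyond \eqref{eq:B}. Since $\|\mathrm{diag}(H)\|=\max_j|H_{jj}|\le\|H\|$, Theorem~\ref{thm:main} remains true when each $H_i^k$ in \eqref{eq:alg} is replaced by its diagonal part. This variant was studied numerically in \cite{kmj}. Classical error compensation is the case $H_i^k=0$ and $B=0$. The bounds increase with $B$, so they do not show that Hessians are an advantage. The evidence for that comes from the exact cancellation behind Theorem~\ref{thm:quad}.

\section{Conclusion}

We derived both parts of the main theorem of \cite{kmj} from one descent inequality by changing only the test function. The argument removes the separate strongly convex analysis, loses nothing in the constants, and applies to any Hessian approximation with bounded second moment. It treats the Hessian term as a perturbation. To show that this term improves accuracy beyond quadratics, one would have to use the cancellation between $u^k$ and $\nabla f(x^k)-\nabla f(y^k)$.

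\appendices

\section{Review of Standard Inequalities}

If $V$ is $M$-smooth, integrating $\nabla V$ along the segment from $x$ to $z$ gives
\begin{equation}\label{eq:descent}
V(z)\le V(x)+\langle\nabla V(x),z-x\rangle+\frac M2\|z-x\|^2.
\end{equation}
Taking $V=f$, $M=L$ and $z=x-\nabla f(x)/L$, and using $f(z)\ge f(x^\star)$, we get
\begin{equation}\label{eq:self}
\|\nabla f(x)\|^2\le2L\,(f(x)-f(x^\star)).
\end{equation}

\section{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

Here $g^k-u^k=H(x^k-\gamma e^k)+b=H(y^k-x^\star)$. By \eqref{eq:virtual}, $y^k-x^\star=(I-\gamma H)^k(x^0-x^\star)$ and $\|x^k-y^k\|\le\gamma\epsilon$. The claim follows because $\|I-\gamma H\|=\max\{|1-\gamma\mu|,|1-\gamma L|\}=\rho$ for both step-sizes. \qed

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

The map $G(x)=x-\gamma\nabla f(x)$ fixes $x^\star$. It is $\rho$-Lipschitz, since $\mu I\preceq\nabla^2f\preceq LI$ gives $\|I-\gamma\nabla^2f\|\le\rho$. By \eqref{eq:alg}, $x^{k+1}=G(x^k)+\gamma(e^{k+1}-e^k+u^k)$, and $\|u^k\|\le\gamma L\epsilon$. Hence
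\[
\|x^{k+1}-x^\star\|\le\rho\|x^k-x^\star\|+\gamma\epsilon(2+\gamma L).
\]
Iterating leaves a residual of at most $\gamma\epsilon(2+\gamma L)/(1-\rho)$. Since $\gamma L(\kappa+1)=2\kappa$, this equals $\gamma\epsilon(1+2\kappa)=\gamma\epsilon C$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $r=\gamma\epsilon$. The following lemma assumes no relation between $V$ and $f$.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:grad} and \eqref{eq:B}. Let $V:\R^d\to[0,\infty)$ be $M$-smooth, and define
\[
\Phi(x)=(1-2M\gamma)\|\nabla f(x)\|^2-\big(\|\nabla f(x)-\nabla V(x)\|+Mr\big)^2 .
\]
Then the iterates of \eqref{eq:alg} satisfy
\[
\frac{1}{k+1}\sum_{l=0}^k\E\,\Phi(x^l)\le\frac{2V(x^0)}{\gamma(k+1)}+T,
\qquad\text{where } T=2M\gamma\sigma^2+(1+2M\gamma)B^2r^2.
\]
\end{lemma}

\begin{proof}
Fix $l$, and put $p=\nabla f(x^l)$ and $a=\nabla V(y^l)$. Both are determined by the earlier rounds. By \eqref{eq:grad}, \eqref{eq:B} and the convexity of $\|\cdot\|^2$,
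\begin{equation}\label{eq:moments}
\E_l\,g^l=p,\qquad
\E_l\|g^l\|^2=\|p\|^2+\E_l\|g^l-p\|^2\le\|p\|^2+\sigma^2,\qquad
\E\|u^l\|^2\le B^2r^2.
\end{equation}
As $\nabla f$ is Lipschitz, induction on \eqref{eq:virtual} and \eqref{eq:moments} shows that the iterates are square integrable, so all expectations below are finite.

Apply \eqref{eq:descent} to the step \eqref{eq:virtual}, and use $2\langle a,u^l\rangle\le\|a\|^2+\|u^l\|^2$ and $\|g^l-u^l\|^2\le2\|g^l\|^2+2\|u^l\|^2$:
\begin{align*}
\frac2\gamma\big(V(y^{l+1})-V(y^l)\big)
&\le-2\langle a,g^l-u^l\rangle+M\gamma\|g^l-u^l\|^2\\
&\le\|a\|^2-2\langle a,g^l\rangle+2M\gamma\|g^l\|^2+(1+2M\gamma)\|u^l\|^2.
\end{align*}
Take expectations using \eqref{eq:moments}, and complete the square:
\[
\frac2\gamma\,\E\big[V(y^{l+1})-V(y^l)\big]
\le\E\big[\|p-a\|^2-(1-2M\gamma)\|p\|^2\big]+T
\le-\E\,\Phi(x^l)+T.
\]
The last step holds because $\|a-\nabla V(x^l)\|\le M\|y^l-x^l\|\le Mr$. Now sum over $l\in[0,k]$, and use $y^0=x^0$ and $V\ge0$.
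\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}-a)}

Take $V=f-f(x^\star)$ and $M=L$. Then $\Phi=(1-2L\gamma)\|\nabla f\|^2-L^2r^2$, and Lemma~\ref{lem:key} reads
\begin{equation}\label{eq:a}
\frac{1-2L\gamma}{k+1}\sum_{l=0}^k\E\|\nabla f(x^l)\|^2
\le\frac{2\,(f(x^0)-f(x^\star))}{\gamma(k+1)}+2L\gamma\sigma^2+\big[L^2+(1+2L\gamma)B^2\big]r^2.
\end{equation}
For $B^2=2(\sigma_H^2+L^2)$, the bracket is at most $\alpha_2$. Part a) follows, since $1-2L\gamma\ge1-3L\gamma>0$ and the minimum is at most the average. \qed

\subsection{Proof of Theorem~\ref{thm:main}-b)}

Take $V(x)=\frac\mu2\|x-x^\star\|^2$ and $M=\mu$. For any $x\in\R^d$, put $p=\nabla f(x)$, $F=f(x)-f(x^\star)$ and $w=\|p-\nabla V(x)\|$. Inequality \eqref{eq:sc} with $z=x^\star$ says that
\[
\|p\|^2-w^2=2\mu\Big(\langle p,x-x^\star\rangle-\frac\mu2\|x-x^\star\|^2\Big)\ge2\mu F.
\]
Together with \eqref{eq:self}, this gives $w^2\le\|p\|^2\le2LF$, so $2rw\le\beta w^2/L+Lr^2/\beta\le2\beta F+Lr^2/\beta$. Therefore
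\[
\frac{\Phi(x)}{\mu}=\frac{\|p\|^2-w^2}{\mu}-2\gamma\|p\|^2-2rw-\mu r^2
\ge2(1-\beta-2L\gamma)F-\Big(\mu+\frac L\beta\Big)r^2.
\]
Substituting this into Lemma~\ref{lem:key}, divided by $\mu$, yields
\begin{equation}\label{eq:b}
\frac{2(1-\beta-2L\gamma)}{k+1}\sum_{l=0}^k\E\big[f(x^l)-f(x^\star)\big]
\le\frac{\|x^0-x^\star\|^2}{\gamma(k+1)}+2\gamma\sigma^2+\Big[\mu+\frac L\beta+\Big(\frac1\mu+2\gamma\Big)B^2\Big]r^2.
\end{equation}
For $B^2=2(\sigma_H^2+L^2)$, the last bracket is at most $\alpha_1$. Part b) follows, since $1-\beta-2L\gamma\ge1-\beta-3L\gamma>0$ and $f(\bar x^k)\le\frac{1}{k+1}\sum_{l=0}^kf(x^l)$ by convexity. \qed

\end{document}
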